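# Mobile h-hop independently submodular maximization: a polylogarithmic approximation at speed 1+ε

Claude

*Autonomous unpublished manuscript*

**Keywords:** UAV communication; Connected coverage; Speed augmentation; Approximation algorithms

## Abstract

A fleet of $K$ unmanned aerial vehicles (UAVs) must stay connected while it follows demand that changes over time. We study this problem on arbitrary graphs. The UAVs fly and communicate along the same edges, may share locations, and may start anywhere. The demand in each time slot is a monotone $h$-hop independently submodular function that is known in advance.

At a speed of one hop per slot, we show that improving the trivial ratio $1/K$ by any fixed factor is NP-hard. At speed $1+\varepsilon$, we give a randomized polynomial-time algorithm that obtains, in expectation, a fraction $\Omega\big(\varepsilon^5/((h^2+\log K)\log^4K)\big)$ of the best value attainable at speed 1. The bound does not depend on the size of the graph or the length of the mission. We also show that requests which $K^*$ connected UAVs can serve at speed 1 can be scheduled, in polynomial time, for $O(\varepsilon^{-3}K^*\log(2K^*))$ connected UAVs at speed $1+\varepsilon$.

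## 1. Introduction

After a disaster, UAVs that carry base stations can replace a damaged communication network. They should reach as many users as possible, and they must form a connected network so that traffic can be relayed. Mobile sensors in a factory face the same two requirements.

Coverage has diminishing returns, and UAVs that are far apart serve different users. Xu et al. [2] captured these properties with $h$-hop independently submodular functions. Lv, Wu, Xu and Yang [1] refined the guarantee for this model using the curvature $\alpha$. Both papers choose one placement and keep it.

Users, however, move. If one user walks along a path for $T$ slots and can be served only at their current location, then a fixed placement serves them at most $K$ times. One moving UAV serves them $T$ times. Lv et al. end their paper by proposing the study of connected placements that change over time, and this is the question we address.

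Running a static algorithm in every slot does not work, because consecutive placements may be far apart. Moreover, the UAVs that keep the network connected must themselves travel, and they must stay connected on the way. The simple alternative, sending the whole fleet along the best single route, has ratio $1/K$.

We prove that this ratio is essentially optimal under an exact speed limit, unless P = NP. For fixed $h$, any fixed amount of extra speed reduces the loss from $K$ to a power of $\log K$.

### 1.1. Main contributions

All results concern the offline model of Section 3.1, in which UAVs may share a location and starting locations are free. OPT is the best value of $K$ connected UAVs at speed 1.

- We give a randomized polynomial-time algorithm that uses $K$ connected UAVs at speed $1+\varepsilon$ and has expected value
$$\Omega\!\left(\frac{\varepsilon^5}{\gamma\,(h^2+\log K)\log^3K}\right)\mathrm{OPT}.$$
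Here $\gamma=\min\{2+\alpha\log K,\ 1/(1-\alpha)\}$, and one may take $\gamma=2$ for coverage functions (Theorem 6).
- For requests that must all be served, we compute a connected fleet of speed $1+\varepsilon$ whose size is within a factor $O(\varepsilon^{-3}\log(2K^*))$ of the minimum size $K^*$ at speed 1 (Theorem 7).
- We show that extra speed is necessary, even for $h=1$ and $\alpha=0$. At speed 1, the ratio $(1+\delta)/K$ is NP-hard to achieve for every fixed $\delta>0$. Unless FPT = W[1], allowing $F(K)$ UAVs does not help, for any computable $F$ (Theorem 9).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 presents and analyzes the algorithm. Section 5 proves the hardness results, and Section 6 concludes.

## 2. Related works

For static placement, Khuller et al. [3] introduced greedy profit labels to approximate budgeted connected domination. Xu et al. [2] obtained the ratio $\frac{1-1/e}{2h+3}$ for $h$-hop independent functions. Lv et al. [1] gave $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$, and Wang et al. [4] gave $\frac{1-1/e}{2h+2}$. Without hop independence, Kuo et al. [5] obtained $\Omega(1/\sqrt K)$, and Cervenjak et al. [6] gave guarantees in terms of the radius of an optimal solution. Belgi and Nutov [7] gave a polynomial-time logarithmic approximation for submodular orienteering. Each of these algorithms selects one subgraph or one walk.

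For moving teams, Shi et al. [8] proposed a heuristic for submodular maximization with connectivity at the end of a planning epoch. Hwang et al. [9] added failures and proved a guarantee for one epoch that contains an instance-dependent factor. Charrier et al. [10] studied the complexity of planning for connected agents. Tekdas et al. [11] approximated the number of robotic routers that keep one user connected in polygonal environments. Demaine et al. [12] minimized the movement needed to reach one connected configuration. We know of no published polylogarithmic guarantee for a speed-limited connected fleet over many slots on general graphs.

We use several known ideas. Speed augmentation is due to Kalyanasundaram and Pruhs [13]. The profit labels are those of [1–3]. Sizing a fleet by chain decomposition goes back to Dilworth [14] and to Dantzig and Fulkerson [15]. Our random partition and its analysis follow Calinescu et al. [16] and Mendel and Naor [17]. Grouping around disjoint neighborhoods comes from facility location [18], and Gao et al. [19] used hierarchies of nets for moving points. The main new steps are the rounding in Lemmas 3 and 4, and the construction in Lemma 5, which keeps the relays connected while they travel.

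## 3. Problem formulation

This section defines the mobile problem and an auxiliary problem used by the algorithm. Logarithms have base 2.

### 3.1. System model

Let $G=(V,E)$ be a connected undirected graph on $n$ candidate locations. Let $d$ be its hop distance, and let $B(v,s)=\{u:d(u,v)\le s\}$.

For each slot $t=1,\dots,T$ we have a value oracle for a monotone submodular function $f_t:2^V\to\mathbb Z^{\ge0}$ with $f_t(\emptyset)=0$. Write $f(v\mid A)=f(A\cup\{v\})-f(A)$. For an integer $h\ge1$ and some $\alpha\in[0,1]$, every $f_t$ has two further properties.

- **$h$-hop independence:** $f_t(A\cup A')=f_t(A)+f_t(A')$ whenever $d(A,A')\ge h$.
- **Curvature at most $\alpha$:** $f_t(v\mid A)\ge(1-\alpha)f_t(\{v\})$ for $v\notin A$. The value $\alpha=1$ imposes no restriction.

A *plan* gives each of $K$ UAVs a location in every slot, so that the set $S_t$ of occupied locations induces a connected subgraph. Several UAVs may occupy one location. The value of the plan is $\sum_tf_t(S_t)$.

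A *step* leads from one slot to the next. A plan has *speed* $s$ if every UAV flies at most $\lceil s\ell\rceil$ hops in any $\ell$ consecutive steps. OPT is the largest value of a plan of speed 1. We assume $K\ge2$ and $0<\varepsilon\le1$. Polynomial time means polynomial in $n$, $T$, $K$, $1/\varepsilon$ and the bit length of the function values.

It is convenient to express the extra speed through a finer clock. Let $q=\lceil1/\varepsilon\rceil+1$. Call the integers *ticks*, and identify the slots with the first $T$ positive ticks that are not divisible by $q$.

A *trajectory* is a map $x:\mathbb Z\to V$ with $d(x(t),x(t+1))\le1$ for all $t$. It is *slow* if $x(t)=x(t+1)$ whenever $q$ divides $t$. When observed at the slots, every trajectory has speed $1+\varepsilon$, and the slow trajectories give exactly the routes of speed 1. A slow trajectory satisfies
$$d(x(t),x(t+\ell))\le\ell-\lfloor\ell/q\rfloor<(1-1/q)\ell+1\qquad(\ell\ge0).\tag{1}$$
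We measure time in ticks until the end of Section 4.

### 3.2. Connected fleet problem

A *point* is a pair $a=(v_a,t_a)$ of a location and a slot. Write $d(a,b)=d(v_a,v_b)$. A trajectory $x$ *passes within $s$* of $a$ if $d(x(t_a),v_a)\le s$. It *serves* $a$ if $x(t_a)=v_a$.

In the connected fleet problem, we are given a nonempty set $Y$ of points. We seek a plan that serves all of them with as few UAVs as possible. Let $K^*$ be the minimum at speed 1.

For an integer $r\ge1$, call two points *$r$-apart* if
$$d(a,b)\ge r+\Big(1-\frac1{2q}\Big)|t_a-t_b|.$$
The *width* $w_r(Y)$ is the largest size of a pairwise $r$-apart subset of $Y$. It is subadditive in $Y$. For an integer $J\ge0$, define
$$\Psi_J(Y)=\sum_{r\in\{1,2,4,\dots,2^J\}}r\,w_r(Y).$$

**Lemma 1.**

*(a) If a slow trajectory passes within $s$ of two $r$-apart points $a$ and $b$, then $r+|t_a-t_b|/(2q)<2s+1$.*

*(b) If $K$ UAVs occupy a connected set that contains $v$, then for every integer $s\ge0$, at least $\min\{K,s+1\}$ of them lie in $B(v,s)$.*

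**Proof.** By (1), $d(a,b)<2s+(1-1/q)|t_a-t_b|+1$, which gives (a). For (b), either all UAVs lie in $B(v,s)$, or connectivity forces a UAV at each of the distances $0,1,\dots,s$ from $v$. ∎

### 3.3. Application scenarios

In a *coverage function*, each location covers some users, and $f_t(S)$ is the total weight of the users covered by $S$ in slot $t$. With positive weights, $h$-hop independence says that two locations covering the same user are fewer than $h$ hops apart.

Additive rewards have $h=1$, connected domination has $h=3$, and the UAV coverage model of [2] has $h=4$. We assume no relation between the functions of different slots. Users may appear, disappear, or move at any speed.

## 4. Approximation algorithm

### 4.1. Basic idea

The algorithm first replaces each $f_t$ by additive profits. It then solves a linear program whose solution is a fractional fleet. The only connectivity requirement in this program is Lemma 1(b): a served point has many UAVs nearby.

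Around each served point, we find the radius at which the fractional fleet contains enough mass to form a team. We sample one trajectory and, in well-separated time windows, select one team's work near it. This produces a set $Y$ with large profit and small $\Psi_J(Y)$.

Finally, we show that such a set can be served by $O(q^3\Psi_J(Y))$ connected UAVs. The extra speed gives them time to assemble and dismantle relay paths.

### 4.2. Approximation algorithm

**Parameters.** Let
$$L=\lceil\log K\rceil+1,\qquad\Lambda=qh^2+L,\qquad k=\frac{K}{c_0q^3\Lambda},\qquad M=960qL+1.$$
The absolute constant $c_0\ge1$ is fixed in the proof of Theorem 6. The case $k<L$ is handled separately in Algorithm 2. In the definitions below and in Lemmas 3 and 4, we assume $k\ge L$.

**Profits.** For each slot $t$, order $V$ by repeatedly taking a remaining vertex with the largest marginal gain under $f_t$. Let $p_t(v)$ be the gain of $v$ when it is taken. Put $p_t(S)=\sum_{v\in S}p_t(v)$ and $p_a=p_{t_a}(v_a)$.

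**Linear program.** Consider the layered network with a node $(u,t)$ for each location $u$ and each tick $t$ from the first slot to the last. Its arcs are the moves and waits allowed to slow trajectories.

The variables are a flow of value $K$ from the first layer to the last, and numbers $\xi_a(u)\ge0$ for $d(u,v_a)<h$. We set $\xi_a(u)=0$ for all other $u$. Let $z(u,t)$ be the flow through $(u,t)$, and write
$$y_a=\sum_u\xi_a(u),\qquad m_a(s)=\sum_{u\in B(v_a,s)}z(u,t_a).$$
We maximize $\sum_ap_ay_a$ subject to
$$\sum_{a:\,t_a=t}\xi_a(u)\le z(u,t)\qquad\text{for all locations }u\text{ and slots }t,\tag{2}$$
$$m_a(h+s)\ge(s+1)\,y_a\qquad\text{for all points }a\text{ and }s=0,\dots,K-1.\tag{3}$$

Decompose an optimal flow into polynomially many paths, and extend each path by waiting at its ends. This gives a measure $\mu$ of total mass $K$ on slow trajectories. During the rounding we consider only trajectories in its support. Write $|\nu|$ for the total mass of a measure $\nu$.

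The part of $\mu$ assigned to a point $a$ is
$$\mu_a(x)=\mu(x)\,\frac{\xi_a(x(t_a))}{z(x(t_a),t_a)}.$$
It is supported on trajectories that pass within $h-1$ of $a$. By (2),
$$|\mu_a|=y_a,\qquad\sum_{a:\,t_a=t}\mu_a\le\mu\quad\text{for every }t.\tag{4}$$

**Scales.** The *scales* are the numbers $R=h,2h,4h,\dots$ that do not exceed $hk/L$. There are at most $L$ of them, and each is at most $K$.

The scale of a point $a$ with $y_a>0$ is the least scale $R$ such that
$$m_a(20LR)\ge k\,y_a.\tag{5}$$
It exists by (3), since the largest scale satisfies $20LR>10hk\ge h+k$.

Algorithm 1 collects nearby points with similar values $y_a$ into *packets*. A packet $P$ comes with a number $\theta_P$ such that $\theta_P\le y_a<2\theta_P$ for all $a\in P$, and with a measure $\nu_P$. Its *load* is $\ell_P=L|\nu_P|/\theta_P$.

> **Algorithm 1: Packets of a window**
>
> **Require:** A scale $R$ and a window of ticks $[t_0,t_0+R)$. Only points of scale $R$ in this window are considered.
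>
> 1. If $R=h$, return one packet $P=\{a\}$ for each point $a$, with $\theta_P=y_a$ and $\nu_P=\mu_a/h$.
> 2. For $U\subseteq V$, let $\bar\mu(U)=\mu\{x:x(t_0)\in U\}$. Order the vertices of positive mass by sampling without replacement, with probabilities proportional to $\bar\mu$.
> 3. Draw $\sigma$ uniformly from $\{4R,8R,\dots,4LR\}$. Assign each vertex to the first vertex in this order within distance $\sigma$, if there is one. Vertices with the same assignment form a *cluster*.
> 4. Keep a point $a$ if $B(v_a,2R)$ lies inside one cluster.
> 5. For each cluster $C$ and integer $i$, let $\theta=2^{-i}\bar\mu(C)$. The kept points with $v_a\in C$ and $\theta\le y_a<2\theta$, if any, form a packet $P$. Set $\theta_P=\theta$, and let $\nu_P$ be the restriction of $\mu/L$ to $\{x:x(t_0)\in C\}$.

> **Algorithm 2: Approximation algorithm for the mobile problem**
>
> 1. If $k<L$, find a slow trajectory that maximizes $\sum_tf_t(\{x(t)\})$ by dynamic programming. Send all UAVs along it and stop.
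> 2. Compute the profits, solve the linear program, and set $Y=\emptyset$.
> 3. Choose a scale $R$ uniformly at random. Set $\rho=20LR$ and $J=\lceil\log(12\rho)\rceil$.
> 4. Cut the ticks into windows of length $R$. Make every $M$-th window *active*, with a uniformly random offset.
> 5. Draw a trajectory $x^*$ with probability $\mu(x^*)/K$.
> 6. For each active window, do the following.
>    - (i) Run Algorithm 1. For each packet $P$, fix a point $a_P\in P$. Let $\mathcal B_P$ be the set of trajectories that pass within $\rho$ of $a_P$.
>    - (ii) Scan the packets in nonincreasing order of $\theta_P$. If $\mathcal B_P$ meets $\mathcal B_{P'}$ for an earlier leader $P'$, add $P$ to the group of one such leader. Otherwise make $P$ the *leader* of a new group.
>    - (iii) For a group $\Gamma$ with leader $P'$, set $\nu_\Gamma=\frac12\big(\mu|_{\mathcal B_{P'}}+\sum_{P\in\Gamma}\nu_P\big)$.
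>    - (iv) Choose at most one group, taking $\Gamma$ with probability $\nu_\Gamma(x^*)/\mu(x^*)$. Select each of its packets independently with probability $\pi_P=k\theta_P/(2L|\nu_\Gamma|)$.
>    - (v) If the selected packets have total load at most $4k$, add their points to $Y$.
> 7. If $Y=\emptyset$, send all UAVs along $x^*$. Otherwise return the plan given by Lemma 5 for $Y$, $x^*$ and $J$. Unused UAVs copy any trajectory of that plan.

### 4.3. Algorithm analysis

The static analyses [1–3] find profitable vertices anywhere near the optimal set. A moving fleet needs more, because each such vertex must have its own nearby UAV.

Let $\gamma=\min\{2+\alpha\log K,\ 1/(1-\alpha)\}$, where $1/0=\infty$. If all $f_t$ are coverage functions, we may instead take $\gamma=2$.

**Lemma 2.** *For every slot $t$ and every $S\subseteq V$, we have $p_t(S)\le f_t(S)$. If $|S|\le K$, there is an injection $\phi:S\to V$ with $d(u,\phi(u))<h$ for all $u\in S$ and $f_t(S)\le\gamma\,p_t(\phi(S))$. Consequently, $\sum_ap_ay_a\ge\mathrm{OPT}/\gamma$.*

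**Proof.** We omit the index $t$. By submodularity, $p(v)$ is at most the gain of $v$ over the earlier vertices of $S$. Summing over $S$ gives $p(S)\le f(S)$, with equality for prefixes of the greedy order. The profits are nonincreasing along this order.

Scan $V$ in the greedy order. If the current vertex $v$ is an unmatched element of $S$, set $\phi(v)=v$. Otherwise, if some unmatched $u\in S$ has $d(u,v)<h$, set $\phi(u)=v$ for one such $u$. Every element of $S$ is matched no later than it is scanned.

List $S$ as $u_1,\dots,u_{|S|}$ in the order of matching. Put $\beta_i=p(\phi(u_i))$ and $\beta=\sum_i\beta_i$. Let $U_i$ be the set of vertices scanned before $\phi(u_i)$. For $j\ge i$ we have $u_j\notin U_i$, so the greedy rule gives
$$f(u_j\mid U_i)\le\beta_i.\tag{6}$$
In particular, $(1-\alpha)f(\{u_i\})\le\beta_i$, and hence $(1-\alpha)f(S)\le\beta$.

Next let $Z\subseteq\{u_j:j\ge i\}$. Split $U_i$ into $U'=U_i\cap\phi(S)$ and $U''=U_i\setminus U'$. The vertices of $U''$ were passed over while all of $Z$ was unmatched, so they are at distance at least $h$ from $Z$. Curvature and hop independence give
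$$f(Z\cup U_i)\ge f(Z\cup U'')+(1-\alpha)p(U')\ge f(Z)+p(U'')+(1-\alpha)p(U').$$
By (6), we also have $f(Z\cup U_i)\le p(U_i)+|Z|\beta_i$. Therefore
$$f(Z)\le|Z|\beta_i+\alpha\,p(U').$$

Apply this to the blocks $Z=\{u_j:i\le j<2i\}$ for $i=1,2,4,\dots$. The first block has $U'=\emptyset$, and there are at most $\log K$ other blocks. Since the $\beta_i$ are nonincreasing, $\sum_{i=1,2,4,\dots}i\beta_i\le2\beta$. Subadditivity now gives $f(S)\le(2+\alpha\log K)\beta$.

For a coverage function, consider a user covered by $u_i$. If $U_i$ does not cover the user, then the user is counted in $f(u_i\mid U_i)\le\beta_i$. Otherwise, the first vertex $v$ that covers the user was scanned while $u_i$ was unmatched, and $d(u_i,v)<h$. Then $v\in\phi(S)$, and the user is counted in $p(v)$. Hence $f(S)\le2\beta$.

Finally, take the trajectories of an optimal plan as the flow. For every slot $t$ and $u\in S_t$, set $\xi_a(u)=1$ for $a=(\phi_t(u),t)$, where $\phi_t$ is the injection for $S_t$. Then (2) holds, and $y_a\in\{0,1\}$ by injectivity. Constraint (3) follows from Lemma 1(b). The objective value is at least $\mathrm{OPT}/\gamma$. ∎

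**Lemma 3.** *Fix a scale $R$, with $\rho$ and $J$ as in Algorithm 2. In every window, Algorithm 1 has the following properties.*

*(a) Each point of scale $R$ in the window belongs to a packet with probability at least $1/2$.*

*(b) We have $\sum_P\nu_P\le\mu$, and $\ell_P\le2k$ for every packet. For each $a\in P$, the ball $B(v_a,\rho)$ contains all locations of $P$ and all $x(t_0)$ with $\nu_P(x)>0$.*

*(c) There are numbers $\omega_r$ for $r=1,2,4,\dots,2^J$, independent of the window and the packet, such that $w_r(P)\le\omega_r\ell_P$ and $\sum_rr\,\omega_r=O(\Lambda)$.*

**Proof.** Suppose first that $R=h$. Part (a) is immediate. The window has $h$ ticks, so (4) gives $\sum_P\nu_P\le\mu$. We have $\ell_P=L/h\le k$, and trajectories in the support of $\mu_a$ satisfy $d(x(t_0),v_a)<2h\le\rho$. For (c), take $\omega_r=h/L$. Then $\sum_rr\,\omega_r=O(\rho h/L)=O(h^2)$.

Now let $R\ge2h$. A trajectory moves fewer than $R$ hops within the window. By (3) and the minimality of $R$ in (5), each point $a$ under consideration satisfies
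$$\bar\mu(B(v_a,2R))\ge m_a(R)\ge y_a,\qquad\bar\mu(B(v_a,9LR))\le m_a(10LR)<k\,y_a.\tag{7}$$

(a) The point $a$ is kept if the first sampled vertex of $B(v_a,\sigma+2R)$ lies in $B(v_a,\sigma-2R)$. By the AM–GM inequality and (7), this has probability
$$\frac1L\sum_{i=1}^L\frac{\bar\mu(B(v_a,(4i-2)R))}{\bar\mu(B(v_a,(4i+2)R))}\ge\left(\frac{\bar\mu(B(v_a,2R))}{\bar\mu(B(v_a,(4L+2)R))}\right)^{1/L}\ge k^{-1/L}\ge\frac12.$$

(b) Two vertices of a cluster are at distance at most $8LR\le\rho$, which gives the statement about $B(v_a,\rho)$. For a kept point $a$ in a cluster $C$, inequality (7) gives $y_a\le\bar\mu(C)<ky_a$. Thus only the indices $0\le i\le\lceil\log k\rceil$ occur in step 5 of Algorithm 1. Each cluster has at most $L$ packets, so $\sum_P\nu_P\le\mu$. Also $\ell_P=2^i\le2k$.

(c) Let $Z$ be a pairwise $r$-apart subset of a packet $P$ from the cluster $C$. Every trajectory that passes within $R$ of a point of $P$ has $x(t_0)\in C$. The trajectories with $x(t_0)\in C$ have total mass $\bar\mu(C)=\ell_P\theta_P$.

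Suppose $r\ge4h$, and put $s=\min\{R,r/2-1\}$. By Lemma 1(a), no trajectory passes within $s$ of two points of $Z$. Since $h\le s\le K$, constraint (3) gives
$$m_a(s)\ge(s-h+1)y_a\ge\tfrac14\min\{r,R\}\,\theta_P\qquad(a\in Z).$$
So we may take $\omega_r=4/\min\{r,R\}$.

Suppose $r<4h$, and fix a trajectory $x$. By Lemma 1(a), the points $a\in Z$ with $\mu_a(x)>0$ occupy at most $4qh$ different ticks. By (4), $\sum_{a\in Z}\mu_a(x)\le4qh\,\mu(x)$. Summing over the trajectories with $x(t_0)\in C$ gives $|Z|\theta_P\le4qh\,\ell_P\theta_P$. So we may take $\omega_r=4qh$.

In $\sum_rr\,\omega_r$, the terms with $r<4h$ contribute $O(qh^2)$. Of the remaining terms, those with $r\le R$ contribute at most $4L$, and those with $r>R$ contribute $O(2^J/R)=O(L)$. ∎

**Lemma 4.** *The probabilities in Algorithm 2 are well defined. In every execution, $x^*$ passes within $2^J$ of every point of $Y$, and $\Psi_J(Y)=O(\Lambda k)$. Moreover, every point $a$ satisfies*
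$$\Pr[a\in Y]\ge\frac{k\,y_a}{16ML^2K}.$$

**Proof.** Fix a window. The sets $\mathcal B_{P'}$ of the leaders are disjoint, so Lemma 3(b) gives $\sum_\Gamma\nu_\Gamma\le\mu$. If $P$ belongs to a group $\Gamma$ with leader $P'$, then (5) gives
$$2|\nu_\Gamma|\ge\mu(\mathcal B_{P'})\ge k\theta_{P'}\ge k\theta_P.$$
Hence $\pi_P\le1$, and step 6(iv) is well defined.

Every $x\in\mathcal B_P$ has $x(t_0)$ within $2\rho$ of the location of $a_P$. Thus $d(a_P,a_{P'})\le4\rho$ for all $P\in\Gamma$. Together with Lemma 3(b), this shows that if $\nu_\Gamma(x)>0$, then $x(t_0)$ is within $6\rho$ of the location of $a_{P'}$. It is therefore within $11\rho$ of every location in the group. So $x^*$ passes within $12\rho\le2^J$ of every point of $Y$.

Points in different active windows are more than $(M-1)R=48q\rho$ ticks apart. By Lemma 1(a) with $s=12\rho$, two such points of $Y$ are not $r$-apart for any $r\ge1$. A pairwise $r$-apart subset of $Y$ therefore lies in one window. Lemma 3(c) and step 6(v) give $w_r(Y)\le4k\omega_r$, and so $\Psi_J(Y)=O(\Lambda k)$.

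Now let $y_a>0$. With probability at least $1/(2LM)$, the scale of $a$ is chosen, its window is active, and it belongs to a packet $P$. Condition on the scale, the offset and the packets, which are independent of $x^*$. The group $\Gamma$ of $P$ is chosen with probability $|\nu_\Gamma|/K$. So $P$ is selected with probability
$$\frac{k\theta_P}{2LK}\ge\frac{k\,y_a}{4LK}.$$
Given that $P$ is selected, the expected load of the other selected packets is at most
$$\sum_{P''\in\Gamma}\pi_{P''}\ell_{P''}=\frac{k}{2|\nu_\Gamma|}\sum_{P''\in\Gamma}|\nu_{P''}|\le k.$$
By Markov's inequality, this load is at most $2k$ with probability at least $1/2$. Since $\ell_P\le2k$, the test in step 6(v) then succeeds. Multiplying the three probabilities proves the bound. ∎

The next lemma turns small widths into a connected plan. We use Dilworth's theorem [14]: a finite partial order can be partitioned into as many chains as there are elements in its largest antichain. Such a partition can be computed by bipartite matching.

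**Lemma 5.** *Let $Y\ne\emptyset$, and let $x$ be a slow trajectory that passes within $2^J$ of every point of $Y$. In time polynomial in $n$, $T$, $q$ and $2^J$, one can construct $O(q^3\Psi_J(Y))$ trajectories that serve all of $Y$ and occupy a connected set at every tick.*

**Proof.** Put $Q=2^{10}q$, and let $\tau_j=Q2^j$ for every integer $j$.

*Step 1: cells.* Use the metric $D(a,b)=\max\{d(a,b),|t_a-t_b|\}$. Let $N_0=Y$. For $j=1,\dots,J$, let $N_j$ be a maximal subset of $N_{j-1}$ whose pairwise $D$-distances are at least $2^j$.

A *cell of level $j$* is a copy of a point of $N_j$. For $j<J$, give each cell of level $j$ a parent of level $j+1$ at $D$-distance less than $2^{j+1}$. We count a cell among its own ancestors. If $c$ is the level-$m$ ancestor of $b$, then
$$D(b,c)<2^{m+1}.\tag{8}$$

Let $c$ be a cell of level $j$. Its *base* $u_c$ is the location of its parent if $j<J$, and is $x(t_c)$ if $j=J$. Its *link* is a shortest path from $u_c$ to $v_c$, which has fewer than $2^{j+1}$ edges.

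In Step 5 we will give $c$ at most two further paths, called *bridges*. Each has $v_c$ as an endpoint and has at most $\tau_j/4$ edges. The link and the bridges form a connected graph $H_c$ with at most $\tau_j$ edges.

*Step 2: the spine and the crews.* The *spine* consists of $8\tau_J+1$ UAVs with the trajectories $t\mapsto x(t+i)$ for $|i|\le4\tau_J$. It is connected at every tick. It occupies $x(s)$ at every tick $t$ with $|t-s|\le4\tau_J$.

Each cell $c$ of level $j$ needs a *crew* of $\tau_j$ UAVs during its *shift* $[t_c-3\tau_j,\ t_c+3\tau_j]$. The crew starts at $u_c$. Fix a spanning tree of $H_c$ rooted at $u_c$. For each non-root vertex, one crew member flies to it along the tree at one hop per tick and waits there. Spare members stay at $u_c$. The second half of the shift is the first half reversed in time, so the crew ends at $u_c$.

At every tick of the shift, the locations of the crew together with $u_c$ are connected. They make up all vertices of $H_c$ during
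$$I_c=[t_c-2\tau_j,\ t_c+2\tau_j].$$
If $j=J$, the spine occupies $u_c$ throughout the shift. If $j<J$, the shift lies in the interval $I_{c'}$ of the parent $c'$, because $3\tau_j+2^{j+1}\le2\tau_{j+1}$. By downward induction on the level, we obtain the following property once all crews are supplied.

(∗) *Every crew is connected to the spine throughout its shift. During $I_c$, every vertex of $H_c$ is occupied and connected to the spine.*

In particular, the cells of level 0 ensure that $Y$ is served.

*Step 3: sharing UAVs among crews.* For cells $b$ and $b'$ of levels $i$ and $i'$, put $g=t_{b'}-t_b$. Write $b\prec b'$ if
$$g\ge Q(\tau_i+\tau_{i'})\qquad\text{and}\qquad d(b,b')\le\Big(1-\frac1{4q}\Big)g.\tag{9}$$
By the triangle inequality, this is a strict partial order. It does not depend on the bridges.

Replace each cell of level $j$ by $\tau_j$ pairwise incomparable copies, and take a minimum partition into chains. Assign one UAV to each chain. It will work the shifts of that chain in order.

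To count the chains, consider pairwise incomparable cells of level $j$, and let $r_j=\lceil2^{j-1}\rceil$. Cut time into blocks of $r_j$ ticks, and color the blocks cyclically with $4Q^2+1$ colors. Two of these cells $b,b'$ with the same color are $r_j$-apart:

- If they lie in one block, then $|g|\le r_j-1<2^j$. Since $D(b,b')\ge2^j$, we get $d(b,b')\ge2^j\ge r_j+|g|$.
- Otherwise $|g|\ge4Q^2r_j\ge2Q\tau_j$. Incomparability then gives $d(b,b')>(1-\frac1{4q})|g|\ge r_j+(1-\frac1{2q})|g|$.

By Dilworth's theorem, the number of chains is at most
$$\sum_{j=0}^J\tau_j\,(4Q^2+1)\,w_{r_j}(Y)=O(q^3\Psi_J(Y)).$$
The spine fits within the same bound, since $\Psi_J(Y)\ge2^J$. It remains to move the UAVs between shifts, using only vertices that are occupied and connected to the spine.

*Step 4: climbing and descending.* Consider a UAV that finishes the shift of a cell $b$ of level $i$. It is at $u_b$ at tick $t_b+3\tau_i$. It can *climb* at full speed along the links of the ancestors of levels $i+1,i+2,\dots$, moving toward their bases.

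It uses the link of the level-$m$ ancestor $c$ between ticks $t_b$ and $t_b+3\tau_i+2^{m+2}$. By (8), these ticks differ from $t_c$ by at most $3\tau_i+6\cdot2^m\le2\tau_m$. They lie in $I_c$, so (∗) keeps the UAV connected. *Descending* to the start of a shift is the same movement reversed in time.

Now let $b\prec b'$ be consecutive cells of a chain, with $i$, $i'$ and $g$ as in (9). Let $j$ be the integer with $\tau_j/8<g\le\tau_j/4$. Then
$$2^j\ge4g/Q\ge4(\tau_i+\tau_{i'}),\tag{10}$$
and in particular $j>i,i'$. Call this transfer *short* if $j\le J$, and *long* otherwise.

*Step 5: short transfers.* Let $c$ and $c'$ be the level-$j$ ancestors of $b$ and $b'$. Define
$$t_c^+=t_c+5\cdot2^j,\qquad t_{c'}^-=t_{c'}-5\cdot2^j.$$
The UAV climbs to $v_c$ by tick $t_b+3\tau_i+2^{j+1}$, which is at most $t_c^+$ by (8) and (10). It waits there until $t_c^+$, and this wait lies in $I_c$. Symmetrically, a UAV that is at $v_{c'}$ at tick $t_{c'}^-$ can wait and then descend to the shift of $b'$.

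Since $g/(4q)>32\cdot2^j$, inequalities (8) and (9) give
$$d(c,c')\le\Big(1-\frac1{4q}\Big)g+4\cdot2^j\le g-14\cdot2^j\le t_{c'}^--t_c^+\le g\le\frac{\tau_j}4.$$
So the UAV can fly a shortest path from $v_c$ to $v_{c'}$ during $[t_c^+,t_{c'}^-]$, and this interval lies in $I_c\cap I_{c'}$. By (∗), it stays connected if this path is a bridge of either $c$ or $c'$.

We now reduce the number of paths to at most two per cell. For each level $j$, form a bipartite graph with a departure node and an arrival node for every cell of that level. Give the edge from the departure node of $c$ to the arrival node of $c'$ a weight equal to the number of transfers from $c$ to $c'$.

While the edges of positive weight contain a cycle, alternately increase and decrease the weights along it until one becomes zero. This preserves integrality and the total weight at each node, and it creates no new edge. We end with a forest. Root each tree, and give each edge to its endpoint farther from the root. The corresponding shortest path becomes a bridge of that endpoint's cell. Each cell has two nodes, so it receives at most two bridges.

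Route the transfers according to the new weights. The departure and arrival ticks depend only on the cells, and the numbers of departures and arrivals are unchanged. Since the UAVs are identical, each arriving UAV can take over one of the itineraries that continue from its arrival node. All crews are still supplied by the same number of UAVs.

*Step 6: long transfers.* Here $g>\tau_J/4$. Let $c$ and $c'$ be the level-$J$ ancestors of $b$ and $b'$. Put
$$e=3\tau_i+6\cdot2^J,\qquad e'=3\tau_{i'}+6\cdot2^J.$$
Both are at most $4\tau_J$. The UAV climbs to $u_c=x(t_c)$ and waits on the spine until tick $t_c+e$. Symmetrically, it suffices to bring it to $x(t_{c'})$ at tick $t_{c'}-e'$.

The UAV follows the route of $x$. When it is at $x(s)$ at tick $t$, call $t-s$ its *lag*. Normally $s$ increases by one per tick. If $q$ divides $s$, then $x(s)=x(s+1)$, so the UAV can increase $s$ by two in one tick and reduce its lag by one. It does this at every opportunity until the lag has fallen from $e$ to $-e'$.

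There are enough opportunities. The number of multiples of $q$ in $[t_c,t_{c'}-2]$ is at least
$$\frac{t_{c'}-t_c}{q}-1\ge\frac gq-3\cdot2^J\ge e+e'.$$
The last inequality holds because $g/q\ge\max\{2^{10}(\tau_i+\tau_{i'}),\ 2^8\cdot2^J\}$. The lag stays in $[-4\tau_J,4\tau_J]$, so the UAV always shares a location with the spine.

Before its first shift, a UAV follows $x$ with the constant lag $-e'$ defined by that shift, then waits and descends. After its last shift, it climbs, waits, and follows $x$ with the constant lag $e$. Every UAV is now connected to the spine at every tick, and all steps take polynomial time. ∎

**Theorem 6.** *Suppose every $f_t$ is monotone, submodular and $h$-hop independent, with curvature at most $\alpha$. Algorithm 2 runs in polynomial time and always returns a plan with $K$ UAVs and speed $1+\varepsilon$. Its expected value is*
$$\Omega\!\left(\frac{\varepsilon^5}{\gamma\,(h^2+\log K)\log^3K}\right)\mathrm{OPT},$$
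*where the hidden constant is absolute.*

**Proof.** Suppose $k<L$. By subadditivity, some UAV of an optimal plan collects at least $\mathrm{OPT}/K$ on its own. Since $K<c_0q^3\Lambda L$, step 1 meets the stated bound.

Otherwise, Lemmas 4 and 5 give a connected plan that serves $Y$ with $O(q^3\Lambda k)=O(K/c_0)$ UAVs. The hidden constant does not depend on $c_0$, so we fix $c_0$ to make this number at most $K$.

By monotonicity and Lemma 2, the plan has value at least $\sum_{a\in Y}p_a$. By Lemmas 2 and 4, its expected value is at least
$$\frac{k}{16ML^2K}\sum_ap_ay_a=\Omega\!\left(\frac{\mathrm{OPT}}{\gamma\,q^4(qh^2+L)L^3}\right).$$
The claim follows from $q=O(1/\varepsilon)$ and $L=O(\log K)$. The linear program and the support of $\mu$ have polynomial size, and $2^J=O(KL)$. Hence the running time is polynomial. ∎

**Theorem 7.** *For the connected fleet problem, a deterministic polynomial-time algorithm returns a plan of speed $1+\varepsilon$ that serves $Y$ with $O(\varepsilon^{-3}K^*\log(2K^*))$ UAVs.*

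**Proof.** By reachability in the layered network, find the least $J\ge0$ for which a slow trajectory passes within $2^J$ of every point of $Y$. Every UAV of an optimal plan passes within $K^*-1$ of all these points. So $2^J\le2K^*\le2n$.

Let $r\le2^J$ and $s=\lfloor(r-1)/2\rfloor$. By Lemma 1(b), at least $r/2$ UAVs of the optimal plan pass within $s$ of each point of $Y$. By Lemma 1(a), none of them does so for two $r$-apart points. Therefore $r\,w_r(Y)\le2K^*$, and $\Psi_J(Y)\le2K^*(J+1)$. Now apply Lemma 5. ∎

Lv et al. also raise the questions of latency and attacks. Our algorithm accommodates versions of both, and it also applies to functions of bounded curvature without hop independence.

**Corollary 8.** *The following guarantees hold in expectation, with $K$ UAVs at speed $1+\varepsilon$.*

*(a) For monotone submodular functions of curvature at most $\alpha<1$, without hop independence, one obtains the ratio $\Omega((1-\alpha)\varepsilon^5/\log^4K)$.*

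*(b) In the setting of Theorem 6, the same ratio holds against the best speed-1 plan whose networks have diameter at most a given integer $\Delta$, using networks of diameter $O((\Delta+h\log K)/\varepsilon)$.*

*(c) In the setting of Theorem 6, for any integer $1\le\kappa\le K$, one can ensure that no $\kappa-1$ UAV failures change any occupied set. The guaranteed ratio is divided by $\kappa$.*

**Proof.** (a) Apply Theorem 6 with $h=1$ to the additive functions $g_t(S)=\sum_{v\in S}f_t(\{v\})$. They satisfy $(1-\alpha)g_t\le f_t\le g_t$.

(b) Add the constraints $m_a(h+\Delta)\ge Ky_a$, which are valid for such plans. A point of scale $R>h$ then has $10LR<h+\Delta$. So $2^J=O(\Delta+hL)$ whenever $Y\ne\emptyset$. In Lemma 5, every UAV reaches the spine within $\sum_{j=0}^J\tau_j\le2\tau_J$ occupied hops. The diameter is therefore at most $12\tau_J=O(q2^J)$. In all other cases the diameter is zero.

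(c) Replace $k$ by $k/\kappa$ throughout. Lemma 5 then gives at most $K/\kappa$ trajectories, and we send $\kappa$ UAVs along each. In the other cases, all $K$ UAVs already share one trajectory. ∎

## 5. Hardness without extra speed

We use the NP-hardness of Dominating Set and the following theorem of Karthik, Laekhanukit and Manurangsi [20]. Unless FPT = W[1], there is no computable $F$ and no algorithm with running time $F(\kappa)\,\mathrm{poly}(|H|)$ that finds a dominating set of size at most $F(\kappa)$ whenever the graph $H$ has one of size $\kappa$. In this section, time is measured in slots and algorithms are deterministic.

**Theorem 9.** *Fix $0<\delta\le1$. The following statements hold even for additive functions with weights in $\{0,1\}$.*

*(a) Unless P = NP, no polynomial-time algorithm always returns a speed-1 plan with $K$ UAVs and value at least $(1+\delta)\mathrm{OPT}/K$.*

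*(b) Unless FPT = W[1], this remains true if the algorithm may use $F(K)$ UAVs, for any computable $F$. Under the same assumption, no polynomial-time algorithm solves the connected fleet problem at speed 1 with $F(K^*)$ UAVs.*

**Proof.** Let $(H,\kappa)$ be an instance of Dominating Set with $1\le\kappa\le|V(H)|$. Set $K=\kappa+2$. Let $N=K$ in (a) and $N=F(K)$ in (b). We may assume that $F$ is nondecreasing and that $F(K)\ge K$.

Let $X=V(H)\cup\{o,o'\}$, where $o$ and $o'$ are new elements. Define $|X|$ *test graphs* on $X$. Two of them are the spanning stars centered at $o$ and at $o'$. For each $u\in V(H)$ there is one more, whose edges join $o$ to all of $V(H)$ and join $o'$ to the closed neighborhood of $u$ in $H$. A subset of $X$ with at least two elements is connected in all test graphs if and only if it consists of $o$, $o'$ and a dominating set of $H$.

Put $\Pi=N|X|$ and $T=\lfloor3N^3\Pi/\delta\rfloor+1$. The graph $G$ has vertex set $X\times\{1,\dots,T\}$. Call the first coordinate the *track* and the second the *layer*. Join $(u,i)$ to $(u,i+1)$ for all $u$ and $i<T$. Each layer also carries one test graph. The test graphs appear cyclically, each in a block of $N$ consecutive layers. Let $f_t(S)$ be the number of vertices of $S$ in layer $t$.

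Suppose $H$ has a dominating set of size $\kappa$. Place one UAV on each of its tracks and on the tracks $o$ and $o'$, always in layer $t$ during slot $t$. This plan is connected, so $\mathrm{OPT}=KT$.

Conversely, take any speed-1 plan with at most $N$ UAVs and value at least $(1+\delta)T$. We extract a dominating set of size at most $N-2$.

Let $t_1$ and $t_2$ be the first and last slots with positive reward. For each UAV, consider the current slot minus its current layer. This difference never decreases, and it increases whenever the UAV fails to advance along its track. By connectivity, it lies strictly between $-N$ and $N$ at both $t_1$ and $t_2$. Hence fewer than $2N^2$ steps between $t_1$ and $t_2$ contain a UAV that fails to advance.

Call $t\in[t_1,t_2]$ *regular* if $t+\Pi\le t_2$ and all UAVs advance in each of the next $\Pi$ steps. At most $3N^2\Pi$ slots of $[t_1,t_2]$ are not regular. They contribute at most $3N^3\Pi<\delta T$ to the value. Some regular slot therefore has reward at least 2.

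During the $\Pi$ steps after that slot, the set $Z$ of occupied tracks is fixed, and $2\le|Z|\le N$. The fleet spans at most $N$ consecutive layers, and its lowest layer runs through all residues modulo $\Pi$. So, for each test graph, there is a slot in which the whole fleet lies in one block of that graph. Projecting onto the tracks shows that $Z$ is connected in every test graph. Hence $Z\setminus\{o,o'\}$ is a dominating set of size at most $N-2$.

On a yes-instance, an algorithm with the stated guarantee returns value at least $(1+\delta)T$. In (a) it would decide Dominating Set, and in (b) it would contradict [20].

For the connected fleet problem, request the locations $(o,t)$ and $(o',t)$ in every slot $t$. A yes-instance has $K^*\le K$, and any plan that serves these requests has value at least $2T$. The same extraction applies. ∎

## 6. Conclusion

We studied the mobile version of $h$-hop independently submodular maximization suggested by Lv et al. Under an exact speed limit, the ratio $1/K$ is optimal up to a factor $1+\delta$ for every fixed $\delta>0$, unless P = NP. For fixed $h$ and $\varepsilon$, a fleet of speed $1+\varepsilon$ obtains an expected $\Omega(1/\log^5K)$ fraction of the speed-1 optimum. This improves to $\Omega(1/\log^4K)$ for coverage functions and for curvature bounded away from 1.

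The results are theoretical, and the constants are large and have not been optimized. We prove no lower bound that grows with $K$ at speed $1+\varepsilon$, so we do not know whether a constant ratio is possible for fixed $h$ and $\varepsilon$. Our construction also relies on UAVs being able to share a location, and it does not keep the fleet attached to a fixed ground station. Removing these two restrictions is a natural next step.
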